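# A Short Proof of Equilibrium and Welfare Optimality for Energy Communities under Operating Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Alahmed, Cavraro, Bernstein, and Tong on energy communities under operating envelopes (OEs). The theorem says that their two-part pricing is a Stackelberg equilibrium, meets four cost-causation axioms, and attains the centrally optimal welfare. We keep their setting: price-taking members with smooth, additive, non-decreasing, strictly concave utilities and feasible standalone problems; a net energy metering (NEM) tariff with a sell rate between zero and the buy rate; and community OEs at least as wide as the sum of the members' OEs. The proof rests on one inequality: within its share of the OEs, no group of members is billed more than NEM would bill it. For one member this yields individual rationality, and for the whole community it yields welfare optimality. The argument covers any number of devices, with consumption limits that may bind.

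## I. Introduction and Background

As distributed energy resources (DER) spread, distribution system operators (DSOs) protect their networks with OEs, which cap the imports and exports at a revenue meter. An energy community shares one such meter and one NEM bill. Its operator needs an internal price that keeps the community within the OEs, recovers the bill, and leaves no member better off alone.

Alahmed, Cavraro, Bernstein, and Tong [1] solved this problem with a uniform price and a lump-sum reward. Their main result [1, Theorem 1] is that this policy solves the operator's bi-level program and matches the welfare of centralized scheduling.

The proof in [1] is the only one known to us. It uses the explicit five-piece solution of the standalone prosumer's problem and its centralized counterpart. Individual rationality is checked in 25 cases, 16 in [1] and nine by reference to [2]. The bi-level program is then rewritten through its Karush–Kuhn–Tucker (KKT) conditions and split into three programs. For brevity, that proof treats one device per member with a zero lower limit, and its case analysis assumes that consumption limits do not bind.

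Simpler reasoning is available when the community price stays between the two NEM rates, as in [2]–[4]. Alahmed and Tong [2] observe that such a price is no worse than NEM for either buyers or sellers. Closest to our argument is the work of Jeon, Tong, and Zhao [5], [6] on communities without OEs. They derive individual rationality from this comparison, and in [6] they bound the centralized objective by objectives with linear prices. With community-level OEs, however, the price leaves the NEM range, and a member's equilibrium bill can exceed the NEM charge for the same energy (§V).

The other ingredients are classical. Summing the members' optimality inequalities is the usual proof of the first welfare theorem [7]. Paying each participant the shadow value of its resources is Owen's construction of core allocations [8], and a similar idea underlies Hogan's transmission rights [9]. Our key inequality is an instance of the Fenchel–Young inequality [10]. None of these results is invoked in the proofs.

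The contribution of this paper is twofold. First, we show that the reward of [1] restores the comparison with NEM on each group's share of the OEs. These shares contain every schedule that the theorem must compare against, so one inequality replaces the two explicit solutions, the 25 cases, and the KKT reformulation. Second, the same comparison gives group rationality for groups confined to their shares, and a short proof of [1, Theorem 2].

Boldface letters denote vectors, and $\mathbf 1$ is the all-ones vector. We write $[x]^+:=\max\{x,0\}$ and $[x]^-:=\max\{-x,0\}$. A set used as a subscript denotes a sum, as in $z_{\mathcal C}:=\sum_{i\in\mathcal C}z_i$. The exceptions are the community OEs $\underline z_{\mathcal N},\overline z_{\mathcal N}$ and the interval $\mathcal Z_{\mathcal N}$ between them, which are given data.

We recall the model in §II, and state the policy and the main theorem in §III. Two further consequences appear in §IV, an example in §V, and concluding remarks in §VI. The appendix contains all proofs.

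## II. OEs-Aware Energy Sharing: Model, Axioms, and Game

The model in this section is that of [1].

### A. Community DER, Payments, and Surplus

Member $i\in\mathcal N:=\{1,\dots,N\}$ has random generation $r_i\ge0$ and $K$ devices. It chooses a consumption $\mathbf d_i$ in the box $\mathcal D_i:=[\underline{\mathbf d}_i,\overline{\mathbf d}_i]\subset\mathbb R_+^K$. It then receives utility $U_i(\mathbf d_i)$ and has net consumption $z_i:=\mathbf 1^\top\mathbf d_i-r_i$.

The DSO bills a meter reading $z$ at the buy rate $\pi^+$ and the sell rate $\pi^-$:

$$P^{\rm NEM}(z):=\pi^+[z]^+-\pi^-[z]^-. \tag{1}$$

The community must keep $z_{\mathcal N}\in\mathcal Z_{\mathcal N}:=[\underline z_{\mathcal N},\overline z_{\mathcal N}]$. A standalone prosumer must keep $z_i\in\mathcal Z_i:=[\underline z_i,\overline z_i]$.

The following assumptions hold throughout.

- **(A1)** $U_i(\mathbf d_i)=\sum_kU_{ik}(d_{ik})$, where each $U_{ik}$ is non-decreasing, strictly concave, and continuously differentiable on $[\underline d_{ik},\overline d_{ik}]$. (In [1], concavity is assumed to be strong.)
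- **(A2)** $\pi^+\ge\pi^-\ge0$.
- **(A3)** $\underline z_i\le0\le\overline z_i$ for all $i$, with $\sum_i\overline z_i\le\overline z_{\mathcal N}$ and $\sum_i\underline z_i\ge\underline z_{\mathcal N}$.
- **(A4)** $\mathbf 1^\top\underline{\mathbf d}_i-r_i\le\overline z_i$ and $\mathbf 1^\top\overline{\mathbf d}_i-r_i\ge\underline z_i$ for all $i$ and all realizations of $\mathbf r:=(r_1,\dots,r_N)$.

A pricing policy $\chi$ assigns payment functions $P_i^\chi$ to each $\mathbf r$. Each payment consists of a volumetric part and a lump sum. The surplus of member $i$ is $S_i^\chi(\mathbf d_i):=U_i(\mathbf d_i)-P_i^\chi(z_i)$. Its benchmark is the best standalone surplus,

$$S_i^{\rm NEM*}:=\max\{U_i(\mathbf d_i)-P^{\rm NEM}(z_i):\ \mathbf d_i\in\mathcal D_i,\ z_i\in\mathcal Z_i\}, \tag{2}$$

where the feasible set is nonempty by (A4).

### B. Pricing Axioms

A policy obeys the *cost-causation principle* if it meets four axioms. As in [1], the last two are evaluated at the members' optimal responses.

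**Axiom 1** (Uniform volumetric charge). Equal net consumptions incur equal volumetric charges.

**Axiom 2** (Monotonicity and cost-causation). The volumetric charge is non-decreasing in $z_i$ and vanishes at $z_i=0$.

**Axiom 3** (Individual rationality). Each member's surplus is at least $S_i^{\rm NEM*}$.

**Axiom 4** (Profit neutrality). $\sum_iP_i^\chi(z_i)=P^{\rm NEM}(z_{\mathcal N})$.

### C. Bi-level Optimization

At the lower level, each member takes its payment function as given and chooses

$$\mathbf d_i^\chi\in\operatorname*{argmax}_{\mathbf d_i\in\mathcal D_i}S_i^\chi(\mathbf d_i). \tag{3}$$

Let $\psi^*$ denote this response rule. Call a schedule $\mathbf d=(\mathbf d_1,\dots,\mathbf d_N)$ *feasible* if $\mathbf d_i\in\mathcal D_i$ for all $i$ and $z_{\mathcal N}\in\mathcal Z_{\mathcal N}$. Its welfare is

$$w(\mathbf d):=\sum_iU_i(\mathbf d_i)-P^{\rm NEM}(z_{\mathcal N}),$$

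which equals the members' total surplus under Axiom 4. At the upper level, the operator solves

$$\max_\chi\ \mathbb E[w(\mathbf d^\chi)]\quad\text{subject to Axioms 1–4 and feasibility of }\mathbf d^\chi. \tag{4}$$

The pair $(\chi^*,\psi^*)$ is a *Stackelberg equilibrium* if $\chi^*$ solves (4) when members respond by (3). Policies and schedules are taken to be measurable in $\mathbf r$. The expectation exists because $w$ is bounded on feasible schedules.

## III. Two-Part Pricing and Equilibrium

### A. OEs-Aware Pricing Policy

Let $L_{ik}:=U_{ik}'$. The demand of device $k$ at price $\mu$ is the clipped inverse marginal utility

$$d_{ik}(\mu):=\begin{cases}\overline d_{ik},&\mu\le L_{ik}(\overline d_{ik}),\\ \underline d_{ik},&\mu\ge L_{ik}(\underline d_{ik}),\\ L_{ik}^{-1}(\mu),&\text{otherwise.}\end{cases} \tag{5}$$

Each $L_{ik}$ is continuous and strictly decreasing, so the aggregate demand $D(\mu):=\sum_{i,k}d_{ik}(\mu)$ is continuous and non-increasing. Define the thresholds $\sigma_1\le\sigma_2\le\sigma_3\le\sigma_4$ by

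$$\sigma_1:=D(\pi^+)-\overline z_{\mathcal N},\quad\sigma_2:=D(\pi^+),\quad\sigma_3:=D(\pi^-),\quad\sigma_4:=D(\pi^-)-\underline z_{\mathcal N}.$$

Define member $i$'s *shares* of the community OEs by

$$\overline a_i:=\overline z_i+\frac{\overline z_{\mathcal N}-\sum_j\overline z_j}{N},\qquad \underline a_i:=\underline z_i+\frac{\underline z_{\mathcal N}-\sum_j\underline z_j}{N}.$$

By (A3) and by summation, respectively,

$$0\in\mathcal Z_i\subseteq[\underline a_i,\overline a_i],\qquad[\underline a_{\mathcal N},\overline a_{\mathcal N}]=\mathcal Z_{\mathcal N}. \tag{6}$$

**Pricing policy $\chi^*$** [1]. Member $i$ pays $P_i^*(z_i):=\pi^*z_i-A_i^*$, with the following price and reward.

| Zone | Generation | Price $\pi^*$ | Reward $A_i^*$ |
|---|---|---|---|
| 1 | $r_{\mathcal N}\le\sigma_1$ | root of $D(\mu)=r_{\mathcal N}+\overline z_{\mathcal N}$ in $[\pi^+,\infty)$ | $(\pi^*-\pi^+)\overline a_i$ |
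| 2 | $\sigma_1<r_{\mathcal N}<\sigma_2$ | $\pi^+$ | $0$ |
| 3 | $\sigma_2\le r_{\mathcal N}\le\sigma_3$ | root of $D(\mu)=r_{\mathcal N}$ in $[\pi^-,\pi^+]$ | $0$ |
| 4 | $\sigma_3<r_{\mathcal N}<\sigma_4$ | $\pi^-$ | $0$ |
| 5 | $r_{\mathcal N}\ge\sigma_4$ | root of $D(\mu)=r_{\mathcal N}+\underline z_{\mathcal N}$ in $[0,\pi^-]$ | $(\pi^*-\pi^-)\underline a_i$ |

The three intervals express the price order stated in [1]. Lemma 2 proves that each contains a root, so they impose no restriction when the root is unique. If several roots lie in the interval, or two zones meet because a community OE is zero, any choice is allowed. For example, taking the first applicable zone and the smallest root in its interval gives a piecewise monotone, hence measurable, price.

### B. Member Decisions and Community Operation

Let $\mathbf d_i^*:=(d_{i1}(\pi^*),\dots,d_{iK}(\pi^*))$. Write $z_i^*$ for the resulting net consumption and $S_i^*:=S_i^{\chi^*}(\mathbf d_i^*)$ for the surplus. The next two lemmas are routine facts that also appear in [1]. We reprove both.

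**Lemma 1** (Member response). *The consumption $\mathbf d_i^*$ is the unique maximizer of $S_i^{\chi^*}$ on $\mathcal D_i$.*

*Proof:* See Appendix A. ∎

**Lemma 2** (Community operation). *The roots defining $\pi^*$ exist. Moreover, $z_{\mathcal N}^*\in\mathcal Z_{\mathcal N}$ and $\sum_iP_i^*(z_i^*)=P^{\rm NEM}(z_{\mathcal N}^*)$.*

*Proof:* See Appendix B. ∎

### C. Stackelberg Equilibrium and Welfare Optimality

The reward $A_i^*$ is the most that the price $\pi^*$ can overcharge member $i$, relative to NEM, on the interval $[\underline a_i,\overline a_i]$. The reward is linear in the shares, so the same holds for any group. This is the idea behind the key lemma.

**Lemma 3** (Payment comparison). *For every $\mathcal C\subseteq\mathcal N$ and all real $(z_i)_{i\in\mathcal C}$ with $z_{\mathcal C}\in[\underline a_{\mathcal C},\overline a_{\mathcal C}]$,*

$$\sum_{i\in\mathcal C}P_i^*(z_i)\le P^{\rm NEM}(z_{\mathcal C}).$$

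*Proof:* See Appendix C. ∎

**Theorem 1** (Equilibrium and welfare optimality; [1, Theorem 1]). *Under (A1)–(A4), the following hold.*

1. *The policy $\chi^*$ satisfies Axioms 1–4 and induces the feasible schedule $\mathbf d^*$.*
2. *For every realization of $\mathbf r$, the schedule $\mathbf d^*$ is the unique maximizer of $w$ among feasible schedules. Hence it maximizes $\mathbb E[w]$ under centralized operation, uniquely up to events of probability zero.*
3. *The pair $(\chi^*,\psi^*)$ is a Stackelberg equilibrium of (3)–(4).*

*Proof:* See Appendix D. ∎

## IV. Value of Community

Theorem 1 uses Lemma 3 only for single members and for the whole community. The intermediate groups give a version, with OEs, of the group rationality shown without OEs in [2].

**Corollary 1** (Group rationality). *Assume (A1)–(A4). Suppose a group $\mathcal C$ leaves and faces NEM with OEs contained in $[\underline a_{\mathcal C},\overline a_{\mathcal C}]$, for example the sum of its members' standalone OEs. Then its welfare is at most $\sum_{i\in\mathcal C}S_i^*$.*

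*Proof:* This is inequality (8) in Appendix D. ∎

Comparing payments also recovers the second theorem of [1]. In the community with member-level OEs of [4], member $i$ pays a uniform price $\pi^{\rm DNEM}$ and obtains

$$S_i^{\rm DNEM*}:=\max\{U_i(\mathbf d_i)-\pi^{\rm DNEM}z_i:\ \mathbf d_i\in\mathcal D_i,\ z_i\in\mathcal Z_i\}.$$

By definition, $\pi^{\rm DNEM}$ equals $\pi^+$ in that community's net-consuming zone and $\pi^-$ in its net-producing zone.

**Theorem 2** (Surplus comparison; [1, Theorem 2]). *Assume (A1)–(A4). If $r_{\mathcal N}<\sigma_2$ and $\pi^{\rm DNEM}=\pi^+$, or if $r_{\mathcal N}>\sigma_3$ and $\pi^{\rm DNEM}=\pi^-$, then $S_i^*\ge S_i^{\rm DNEM*}$ for every $i$.*

*Proof:* See Appendix E. ∎

## V. Numerical Example

Take two members with $U_i(d)=6d-d^2/2$ on $[0,6]$ and $\mathcal Z_i=[-1,1]$. Let $\mathcal Z_{\mathcal N}=[-2,2]$, $(\pi^+,\pi^-)=(3,1)$, and $\mathbf r=(0,2)$. Then $\sigma_1=4$, so the community is in zone 1 with $\pi^*=4$ and $P_i^*(z)=4z-1$. Each member consumes two units.

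Member 1 imports two units and pays 7, whereas the NEM charge (1) would be 6. Comparing bills at the equilibrium consumption therefore cannot prove individual rationality. Standing alone, however, this member can import only one unit, and its best surplus is 2.5. That schedule costs 3 under both tariffs, so the member could secure 2.5 inside the community as well. Its optimal response raises its surplus to 3.

## VI. Conclusion

Individual rationality and welfare optimality of the two-part pricing in [1] are two cases of one inequality. In each case, the competing schedule costs no more under the community's pricing than under NEM, and members do at least as well by choosing for themselves.

The proof uses the shares only through (6), so it also covers any other division of the community OEs with those properties. It inherits the limits of the model in [1]: a single netting period, price-taking members, and an operator who knows the aggregate demand.

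## Appendix: Proofs

Fix a realization of $\mathbf r$. Expectations enter only at the end of Appendix D.

### A. Proof of Lemma 1

Up to a constant, $S_i^{\chi^*}(\mathbf d_i)=\sum_k\big(U_{ik}(d_{ik})-\pi^*d_{ik}\big)$. On $[\underline d_{ik},\overline d_{ik}]$, the $k$th term has derivative $L_{ik}-\pi^*$. By (5), this derivative is positive to the left of $d_{ik}(\pi^*)$ and negative to its right. ∎

### B. Proof of Lemma 2

Choose $M\ge\pi^+$ larger than every $L_{ik}(\underline d_{ik})$. All devices are at their lower limits at price $M$. They are at their upper limits at price $0$, because utilities are non-decreasing. Summing (A4) and using (A3) therefore gives

$$D(M)\le r_{\mathcal N}+\overline z_{\mathcal N},\qquad r_{\mathcal N}+\underline z_{\mathcal N}\le D(0).$$

Together with the definitions of the zones, this shows that the required value of $D$ lies in $[D(M),D(\pi^+)]$ in zone 1, in $[D(\pi^+),D(\pi^-)]$ in zone 3, and in $[D(\pi^-),D(0)]$ in zone 5. The intermediate value theorem supplies the roots.

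Next, $z_{\mathcal N}^*=D(\pi^*)-r_{\mathcal N}$, and the members pay $\pi^*z_{\mathcal N}^*-A_{\mathcal N}^*$ in total. Substituting the policy and using (6) gives:

| Zone | $z_{\mathcal N}^*$ | Total payment |
|---|---|---|
| 1 | $\overline z_{\mathcal N}$ | $\pi^+\overline z_{\mathcal N}$ |
| 2 | $\sigma_2-r_{\mathcal N}\in(0,\overline z_{\mathcal N})$ | $\pi^+z_{\mathcal N}^*$ |
| 3 | $0$ | $0$ |
| 4 | $\sigma_3-r_{\mathcal N}\in(\underline z_{\mathcal N},0)$ | $\pi^-z_{\mathcal N}^*$ |
| 5 | $\underline z_{\mathcal N}$ | $\pi^-\underline z_{\mathcal N}$ |

In every row, $z_{\mathcal N}^*\in\mathcal Z_{\mathcal N}$ and the total payment is $P^{\rm NEM}(z_{\mathcal N}^*)$. ∎

### C. Proof of Lemma 3

The price is at least $\pi^+$ in zone 1, at most $\pi^-$ in zone 5, and between the two rates elsewhere. Hence, in all zones,

$$A_i^*=[\pi^*-\pi^+]^+\,\overline a_i+[\pi^--\pi^*]^+\,(-\underline a_i).$$

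Put $z:=z_{\mathcal C}=[z]^+-[z]^-$. By hypothesis and (6), $0\le[z]^+\le\overline a_{\mathcal C}$ and $0\le[z]^-\le-\underline a_{\mathcal C}$. So (1) gives

$$\pi^*z-P^{\rm NEM}(z)=(\pi^*-\pi^+)[z]^++(\pi^--\pi^*)[z]^-\le A_{\mathcal C}^*. \tag{7}$$

This is the claim, since $\sum_{i\in\mathcal C}P_i^*(z_i)=\pi^*z-A_{\mathcal C}^*$. ∎

### D. Proof of Theorem 1

Let $\mathcal C\subseteq\mathcal N$, and take any $\mathbf d_i\in\mathcal D_i$, $i\in\mathcal C$, with $z_{\mathcal C}\in[\underline a_{\mathcal C},\overline a_{\mathcal C}]$. Lemma 3 and then Lemma 1 give

$$\sum_{i\in\mathcal C}U_i(\mathbf d_i)-P^{\rm NEM}(z_{\mathcal C})\ \le\ \sum_{i\in\mathcal C}S_i^{\chi^*}(\mathbf d_i)\ \le\ \sum_{i\in\mathcal C}S_i^*. \tag{8}$$

The second inequality is strict unless $\mathbf d_i=\mathbf d_i^*$ for all $i\in\mathcal C$.

*Part 1.* By Lemmas 1 and 2, the members choose $\mathbf d^*$, this schedule is feasible, and Axiom 4 holds. Axioms 1 and 2 hold because the volumetric charge is $\pi^*z_i$ with a common price $\pi^*\ge0$. For Axiom 3, take $\mathcal C=\{i\}$. By (6), inequality (8) applies to every consumption allowed in (2), so $S_i^{\rm NEM*}\le S_i^*$.

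*Part 2.* Take $\mathcal C=\mathcal N$. By (6), inequality (8) applies to every feasible $\mathbf d$. Its left side is $w(\mathbf d)$, and its right side is $w(\mathbf d^*)$ by Axiom 4. Thus $w(\mathbf d)\le w(\mathbf d^*)$, with equality only if $\mathbf d=\mathbf d^*$. This holds for every $\mathbf r$, so taking expectations gives the remaining assertion.

*Part 3.* By Part 1, $\chi^*$ meets the constraints of (4). Any other policy $\chi$ that meets them induces a feasible schedule, so $\mathbb E[w(\mathbf d^\chi)]\le\mathbb E[w(\mathbf d^*)]$ by Part 2. ∎

### E. Proof of Theorem 2

Let $z\in\mathcal Z_i$, so that $\underline a_i\le z\le\overline a_i$. If $r_{\mathcal N}<\sigma_2$, the community is in zone 1 or 2, and

$$P_i^*(z)-\pi^+z=(\pi^*-\pi^+)(z-\overline a_i)\le0.$$

If $r_{\mathcal N}>\sigma_3$, it is in zone 4 or 5, and

$$P_i^*(z)-\pi^-z=(\pi^*-\pi^-)(z-\underline a_i)\le0.$$

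Under either hypothesis of the theorem, every $\mathbf d_i\in\mathcal D_i$ with $z_i\in\mathcal Z_i$ therefore satisfies

$$U_i(\mathbf d_i)-\pi^{\rm DNEM}z_i\le S_i^{\chi^*}(\mathbf d_i)\le S_i^*,$$

where the last step is Lemma 1. Maximizing the left side completes the proof. ∎
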